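\documentclass{article}
\usepackage{amsmath,amssymb}
\title{Minimal Radial Differential Equations for the Fisher--Bingham Integral and a Closed Form for the Kent Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\def\C{{\bf C}}
\def\lin{{\rm lin}}
\def\nlin{{\rm nlin}}
\def\QED{ Q.E.D. \par \bigbreak}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\maketitle

{\it Abstract}\/.
The holonomic gradient method evaluates the Fisher--Bingham integral on the $d$-sphere by solving $2d+2$ linear differential equations in the radius.
For every real parameter, we determine the least number of unknowns needed at one time when finitely many systems, linear or algebraic nonlinear, may be solved in succession.
We do the same along each coordinate of the linear parameter.
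For generic parameters the answer is $2d+2$ with linear systems and $2d+1$ with nonlinear ones.
Among the exceptions is the Kent distribution, whose normalizing constant we express by Bessel functions of order $\pm1/4$.
On the $2$-sphere, it is the only case without an axis of rotational symmetry in which second order linear equations in the radius suffice.
\bigbreak

\section{Introduction}
Let $x=(x_i)$ and $y=(y_i)$ be real vectors of size $n=d+1$, where $d\geq1$.
The subject of this paper is the integral
\begin{equation}\label{Zdef}
Z(x,y,r)=\int_{S^d(r)}\exp\left(\sum_{i=1}^{n}(x_it_i^2+y_it_i)\right)|dt|
\end{equation}
over the sphere of radius $r$ with its surface measure.
It is the normalizing constant of the Fisher--Bingham distribution, written in coordinates that diagonalize the quadratic form.
Since $Z(x,y,r)=r^dZ(r^2x,ry,1)$, the radius acts as a concentration parameter.
An important special case is the Kent distribution on $S^2$, whose constant is
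$$c(\kappa,\beta)=Z\bigl((\beta,-\beta,0),(0,0,\kappa),1\bigr).$$

Kent \cite{kent} expanded $c(\kappa,\beta)$ in an infinite series of Bessel functions.
Later methods for $c$ and for $Z$ include saddle point approximations \cite{kw} and numerical contour integration \cite{ct}, \cite{ksw}.
The use of differential equations was proposed in \cite{hgd}.
Koyama, Nakayama, Nishiyama and Takayama \cite{knnt} carried it out for all $d$.
They gave systems of size $2d+2$ in the variables $y_i$ and $r$, and their holonomic gradient method (HGM) evaluates $Z$ by solving the one in $r$.
In \cite{rank} they proved that the holonomic rank of the full system is $2d+2$.
Sei and Kume \cite{sk} and Kume and Sei \cite{ks} adapted the method to $y=0$ and to repeated $x_i$.
A nonlinear version for logarithmic derivatives also appears in \cite{sk}.

The holonomic rank does not tell us how far these systems can be reduced.
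The function $Z$ may satisfy a smaller system along a particular path.
It may also be obtainable from several small systems solved one after another, or from nonlinear ones.

In this paper, we allow all of these possibilities and find the exact minimal size, in the directions $r$ and $y_i$, for every real $(x,y)$ (Theorem \ref{main}).
The answer is governed by a simple count $N\leq 2d+2$.
With linear systems, $N$ unknowns are necessary unless $d$ is even, the parameters have a certain symmetry, and $2\leq N\leq6$.
In these cases we construct optimal systems explicitly.
One of them gives, for $\kappa>2\beta>0$,
\begin{equation}\label{kentIK}
c(\kappa,\beta)=\frac{\pi\sqrt{\kappa^2-4\beta^2}}{2\beta}
\Bigl(I_{\frac14}(\eta_+)K_{\frac14}(\eta_-)-I_{\frac14}(\eta_-)K_{\frac14}(\eta_+)\Bigr),
\quad \eta_\pm=\frac{(\kappa\pm2\beta)^2}{8\beta},
\end{equation}
where $I_\nu$ and $K_\nu$ are the modified Bessel functions.
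We have found neither this formula nor the classification in the literature.

Our tools come from differential Galois theory.
The link between solvability by equations of lower order and small representations of the Galois group is due to Fano and Singer \cite{singer}; see also Nguyen and van der Put \cite{nv}.
Towers with bounded transcendence degrees are familiar from work on the Painlev\'e equations \cite{nishioka}.
Our computation of the group follows the approach of Katz \cite{katz} to Fourier transforms of rank one objects, for which his Chapter 7 gives close $\ell$-adic analogues.
It rests on a known theorem on pseudo-reflections, which we state in the Appendix.

\section{Holonomic Gradient Method with Towers of Differential Equations}

We first make precise what is counted.
A {\it tower} is a chain
$$\C(\tau)=K_0\subset K_1\subset\cdots\subset K_l$$
of fields of meromorphic functions on a disc in the $\tau$-plane, each closed under differentiation.
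We shrink the disc whenever necessary.
The tower has {\it width} $k$ if every $K_i/K_{i-1}$ has transcendence degree at most $k$.
It is a {\it linear tower of width} $k$ if every $K_i$ is either finite algebraic over $K_{i-1}$, or is generated over $K_{i-1}$ by the components of a solution of
\begin{equation}\label{step}
W'=PW+Q,
\end{equation}
where $W$ has at most $k$ components and $P,Q$ have entries in $K_{i-1}$.

Let $f$ be analytic on a real interval.
We write $\lin(f)$ for the least $k\geq1$ such that $f$ belongs to a linear tower of width $k$ near some point of the interval.
We define $\nlin(f)$ in the same way with arbitrary towers.

\begin{remark}\label{closed}\rm
A solution of any system $W'=R(W)$ in $k$ unknowns, with $R$ rational over $K_{i-1}$, gives a step of width $k$.
If $F$ satisfies a linear equation of order $k$ with polynomial coefficients and $g\in K_{i-1}$ is not constant, then $(F(g),\ldots,F^{(k-1)}(g))$ satisfies a system (\ref{step}).
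Hence $\lin(f)\leq2$ for every finite expression $f$ composed of algebraic operations, $\exp$, $\log$, indefinite integrals, and Bessel, Kummer or Gauss functions with constant parameters.
Infinite series and definite integrals depending on $\tau$ are not among the permitted operations.
\end{remark}

\begin{lemma}\label{easy}
\begin{enumerate}
\item The numbers $\lin(f)$ and $\nlin(f)$ are unchanged if we multiply $f$ by $e^{c\tau}$ or by a nonzero algebraic function, apply a nonzero differential operator with constant coefficients, or substitute $a\tau^2+b$ for $\tau$ $(a\neq0)$.
\item We have $\nlin(f)\leq\max(1,\lin(f)-1)$.
\end{enumerate}
\end{lemma}
{\it Proof}\/.
Each operation in 1, and its inverse, needs only algebraic steps and linear steps with one unknown.
For 2, let $W$ solve $W'=PW$ with $W_j\neq0$.
The ratios $W_i/W_j$ generate a differential field of transcendence degree at most $k-1$.
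This field contains $W_j'/W_j$, so one more step of width $1$ gives $W$.
In this way we adjoin a fundamental matrix $\Phi$, column by column.
We then solve (\ref{step}) by integrating the entries of $\Phi^{-1}Q$ one at a time.
\QED

Let $a_1,\ldots,a_q$ be the distinct values among the $x_i$, and let $m_j$ be the multiplicity of $a_j$. Put
\begin{equation}\label{data}
b_j=\frac14\sum_{i:\,x_i=a_j}y_i^2,\qquad
\nu_j=\begin{cases}2&(b_j\neq0),\\ 1&(b_j=0,\ m_j\mbox{ odd}),\\ 0&(b_j=0,\ m_j\mbox{ even}),\end{cases}
\qquad N=\sum_{j=1}^q\nu_j.
\end{equation}
We have $N\leq 2d+2$, with equality exactly when the $x_i$ are distinct and no $y_i$ vanishes.
The data are {\it symmetric about} $\alpha\in{\bf R}$ if the set
$$\{(a_j,\ m_j\bmod2,\ b_j)\mid \nu_j>0\}$$
is invariant under $a\mapsto2\alpha-a$ in the first entry.
They are of {\it orthogonal type} if they are symmetric about some $\alpha$ and $\sum m_j$ is odd.
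For (\ref{Zdef}), the last condition says that $d$ is even.

\begin{theorem}\label{main}
Let $d\geq1$ and let $x,y$ be real.
\begin{enumerate}
\item For the function $r\mapsto Z(x,y,r)$, the numbers $\lin$ and $\nlin$ are given by Table \ref{tab}.
\item The same table holds for the function $y_i\mapsto Z(x,y,1)$, with all other parameters fixed.
Here $N$ is computed at $y_i\neq0$, and orthogonal type is taken to mean that $d$ is even and the data are symmetric about $x_i$.
\end{enumerate}
\end{theorem}

\begin{table}[htb]
\begin{center}
\caption{Least number of unknowns}\label{tab}
\begin{tabular}{|l|c|c|}\hline
Data & $\lin$ & $\nlin$\\ \hline\hline
not of orthogonal type & $\max(1,N)$ & $\max(1,N-1)$\\ \hline
orthogonal type, $N=1,2$ & $1$ & $1$\\
orthogonal type, $N=3,4$ & $2$ & $1$\\
orthogonal type, $N=5,6$ & $4$ & $3$\\
orthogonal type, $N\geq7$ & $N$ & $N-2$\\ \hline
\end{tabular}
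\end{center}
\end{table}

The proof occupies the next three sections and the Appendix.

\section{Pfaffian System of Size $N$ for the Normalizing Constant}\label{sec:pf}

We now allow more general data: distinct real $a_j$, arbitrary integers $m_j$, and arbitrary real $b_j$.
The definitions of $\nu_j$, $N$, symmetry and orthogonal type are unchanged. Put
\begin{align*}
\varphi(\lambda)&=\prod_{j}(\lambda-a_j)^{-m_j/2}\exp\frac{b_j}{\lambda-a_j},\\
\rho(\lambda)&=-\frac{\varphi'}{\varphi}=\sum_j\left(\frac{m_j}{2(\lambda-a_j)}+\frac{b_j}{(\lambda-a_j)^2}\right).
\end{align*}
We call $\rho$ {\it reduced} if $q\geq1$ and all $\nu_j$ are positive.
Its denominator is then $\Delta=\prod(\lambda-a_j)^{\nu_j}$, which has degree $N$.

Let $M_0(\rho)$ be the ring of rational functions of $\lambda$ with no finite poles other than the $a_j$.
The Weyl algebra $D=\C\langle s,\partial\rangle$ acts on it by
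$$\partial\cdot h=\lambda h,\qquad s\cdot h=\rho h-h'.$$
Put $M(\rho)=\C(s)\otimes_{\C[s]}M_0(\rho)$.
Suppose that $C$ is a path avoiding the $a_j$, at both ends of which $e^{s\lambda}\varphi$ decays exponentially.
Integration by parts shows that
\begin{equation}\label{Lambda}
\Lambda(h)(s)=\frac1{2\pi i}\int_Ce^{s\lambda}h(\lambda)\varphi(\lambda)\,d\lambda
\end{equation}
is a $D$-linear map from $M_0(\rho)$ to functions of $s$.

For $s>0$ we may take a Hankel contour, which comes from $-\infty$, passes around a large disc, and returns to $-\infty$.
If $h\varphi=\sum_k c_k\lambda^{-\mu-k}$ near infinity, Hankel's formula gives
\begin{equation}\label{hankel}
\Lambda(h)=\sum_k c_k\frac{s^{\mu+k-1}}{\Gamma(\mu+k)}.
\end{equation}
For the data (\ref{data}) and large $\lambda$, a Gaussian integral gives
$\int_0^\infty e^{-\lambda r^2}Z\,dr=\pi^{n/2}\varphi(\lambda)$.
By (\ref{hankel}) and uniqueness of the Laplace transform, we obtain the known representation (see \cite{kw}, \cite{ksw})
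\begin{equation}\label{rep}
Z(x,y,r)=2\pi^{n/2}\,r\,\Lambda(1)(r^2).
\end{equation}

\begin{lemma}\label{module}
Let $\rho$ be reduced.
\begin{enumerate}
\item $M(\rho)$ is an irreducible differential module of dimension $N$ over $\C(s)$, and $M_0(\rho)$ is its smallest nonzero $D$-submodule.
\item There are a constant $N\times N$ matrix $A$ and vectors ${\bf e},\ell$ with $\ell^T(\lambda-A)^{-1}{\bf e}=\rho$.
For any such triple, the entries of ${\bf h}=(\lambda-A)^{-1}{\bf e}$ form a basis of $M(\rho)$, and
\begin{equation}\label{system}
\partial\cdot{\bf h}=\left(A+\frac{{\bf e}\ell^T}{s}\right){\bf h},\qquad s\cdot1=\ell^T{\bf h}.
\end{equation}
\item For reduced $\tilde\rho$, we have $M(\rho)\cong M(\tilde\rho)$ if and only if $\tilde\rho-\rho$ has only simple poles with integer residues.
\item The dual of $M(\rho)$ is $M(\rho(-\lambda))$.
\end{enumerate}
\end{lemma}
{\it Proof}\/.
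The operator $s$ lowers the order at $a_j$ of any nonzero $h$ by exactly $\nu_j$.
This is clear if $b_j\neq0$.
If $b_j=0$ and $h$ has order $k$, the leading coefficient is multiplied by $m_j/2-k$, which is nonzero as $m_j$ is odd.
At any other point, $s$ lowers a positive order by exactly one.
Thus a nonzero $D$-submodule of $M_0(\rho)$ has elements of arbitrarily negative order at each $a_j$, and an element of order zero at each other point.
As a $\C[\lambda]$-module it therefore has the same localizations as $M_0(\rho)$.
Hence $M_0(\rho)$ is simple.

Next, the $N$ fractions $(\lambda-a_j)^{-i}$, $1\leq i\leq\nu_j$, are independent over $\C[s]$.
Indeed, let $h_0,\ldots,h_k$ be constant linear combinations of them, with $h_k$ having a pole at $a_j$.
The order of the pole of $s^k\cdot h_k$ at $a_j$ exceeds $k\nu_j$, while that of $s^i\cdot h_i$ for $i<k$ does not.
In particular, the $\C[s]$-torsion of $M_0(\rho)$ is a proper $D$-submodule, so it is zero.
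Thus $M_0(\rho)\subset M(\rho)$ and $\dim M(\rho)\geq N$.
By clearing denominators, every nonzero $D$-submodule of $M(\rho)$ meets $M_0(\rho)$ nontrivially, and so contains it.
This implies irreducibility.

Let ${\bf h}$ be the vector of these fractions.
Then $\lambda{\bf h}=A{\bf h}+{\bf e}$ and $\rho=\ell^T{\bf h}$ define a triple as in 2.
For any such triple, $\Delta$ divides $\det(\lambda-A)$, so the two are equal and ${\bf h}$ has entries in $M_0(\rho)$.
The same two identities then give (\ref{system}).
The $\C(s)$-span of the entries is thus a nonzero submodule, hence all of $M(\rho)$.
This proves 1 and 2.

By 1, an isomorphism $M(\rho)\to M(\tilde\rho)$ maps $M_0(\rho)$ onto $M_0(\tilde\rho)$.
It commutes with $\partial=\lambda$, so it is multiplication by a rational function $g$.
Commutation with $s$ means $\tilde\rho-\rho=g'/g$.
Conversely, if $\tilde\rho-\rho=g'/g$, then the reduced functions $\rho$ and $\tilde\rho$ have the same poles.
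Thus $g$ is a unit of $M_0(\rho)$ and defines an isomorphism. This proves 3.

The dual module has the matrix $-A^T-\ell{\bf e}^T/s$.
It belongs to the triple $(-A^T,-\ell,{\bf e})$, for which $-{\bf e}^T(\lambda+A^T)^{-1}\ell=\rho(-\lambda)$.
Hence 4 follows from 2.
\QED

A common translation of the $a_j$ multiplies the solutions of (\ref{system}) by an exponential.
We may therefore assume $\sum\nu_ja_j=0$, and then the only possible center of symmetry is $0$.

\begin{theorem}\label{galois}
Let $\rho$ be reduced with $\sum\nu_ja_j=0$.
Suppose that $N\geq3$, or that $N=2$ and $\sum m_j$ is even.
Let $G$ be the differential Galois group of $M(\rho)$ over $\C(s)$, and let $G^\circ$ be its identity component.
\begin{enumerate}
\item If the data are not symmetric, then $G^\circ=SL_N$.
\item If they are symmetric and $\sum m_j$ is even, then $G=Sp_N$.
\item If they are symmetric and $\sum m_j$ is odd, then $G=O_N$.
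\end{enumerate}
\end{theorem}
We postpone the proof to the Appendix.

\section{Reduced Systems and the Kent Distribution}

In the orthogonal type, the system can be replaced by one in a spin representation.
We begin with $d=2$, where everything can be written out. Let
\begin{equation}\label{family}
x=(\beta,-\beta,0),\qquad y=(\gamma,\gamma,\kappa),\qquad \delta=2\beta+\gamma^2 .
\end{equation}
The Kent distribution is the case $\gamma=0$.

\begin{theorem}\label{kent}
Let $\beta,\gamma,\kappa$ be real, let $r>0$, and let $x,y$ be as in {\rm(\ref{family})}.
\begin{enumerate}
\item If $\gamma=0$, then $Z(x,y,r)=2\pi r\,w(r)$, where
\begin{equation}\label{weber}
w''(t)=(\beta t+\kappa/2)^2\,w(t),\qquad w(-r)=0,\quad w'(-r)=1.
\end{equation}
\item Let $\beta>0$, $\kappa\geq0$ and $\eta_\pm=(\kappa\pm2\beta)^2/(8\beta)$.
If $\kappa\neq2\beta$ and $\epsilon$ is the sign of $\kappa-2\beta$, then
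$$c(\kappa,\beta)=\frac{\pi^2\sqrt{|\kappa^2-4\beta^2|}}{2\sqrt2\,\beta}
\Bigl(I_{\frac14}(\eta_+)I_{-\frac14}(\eta_-)-\epsilon\, I_{-\frac14}(\eta_+)I_{\frac14}(\eta_-)\Bigr).$$
Moreover, $c(2\beta,\beta)=4\pi\,{}_0F_1(;\frac54;\beta^2)$.
\item For any $\gamma$, we have $Z(x,y,r)=4\pi r\,W_2(r)$, where $W(-r)=(0,0,1,0)^T$ and
\begin{equation}\label{four}
W'(t)=\frac12\begin{pmatrix}
\kappa+4\beta t&0&1&-\delta\\
0&\kappa-4\beta t&1&\delta\\
\delta&\delta&-\kappa&8\beta\gamma^2t\\
-1&1&0&-\kappa
\end{pmatrix}W(t).
\end{equation}
\end{enumerate}
\end{theorem}
Formula (\ref{kentIK}) follows from 2 and $I_{-1/4}=I_{1/4}+(\sqrt2/\pi)K_{1/4}$.

\medskip
{\it Proof}\/.
For a $D$-linear map $\Lambda$ on $M_0(\rho)$, put $[h](r)=\frac{\sqrt\pi}2\Lambda(h)(r^2)$ and $z=2r[1]$.
Since $r^2[\lambda]=[\lambda\rho-1]$, we have
\begin{equation}\label{rules}
[h]'=2r[\lambda h],\qquad z'=[\sigma],\qquad\mbox{where }\sigma=4\lambda\rho-2.
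\end{equation}
We apply this to the Hankel contour, after multiplying the function $\varphi$ of (\ref{family}) by $\lambda+\beta$.
The multiplicities at $\beta,-\beta,0$ then become $1,-1,1$, and
$$\sigma=\frac{\kappa^2}\lambda+\frac{\delta}{\lambda-\beta}+\frac{\delta}{\lambda+\beta}
+\frac{\beta\gamma^2}{(\lambda-\beta)^2}-\frac{\beta\gamma^2}{(\lambda+\beta)^2}.$$
This calculation does not require the three points to be distinct.
Put $p=\kappa[\lambda^{-1}]$, $v_\pm=[(\lambda\mp\beta)^{-1}]$ and $g_\pm=[(\lambda\mp\beta)^{-2}]$. By (\ref{rules}),
\begin{equation}\label{six}
\begin{aligned}
z'&=\kappa p+\delta(v_++v_-)+\beta\gamma^2(g_+-g_-),&\qquad p'&=\kappa z,\\
v_\pm'&=\pm2\beta rv_\pm+z,& g_\pm'&=\pm2\beta rg_\pm+2rv_\pm.
\end{aligned}
\end{equation}
By (\ref{hankel}) these six functions are entire, $z(0)=1$, and the other five vanish at $0$.
By (\ref{rep}) we have $Z=4\pi rv_-$.

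Let $L(t)$ be a polynomial matrix and $\Phi$ a fundamental matrix of $W'=LW$.
The solutions of
\begin{equation}\label{transfer}
X'(r)=L(r)X(r)+X(r)L(-r)
\end{equation}
are $X=\Phi(r)X_0\Phi(-r)^{-1}$ with $X_0$ constant.
Thus the solution with $X(0)=1$ is the matrix that sends $W(-r)$ to $W(r)$.

Suppose that $\gamma=0$, and put $\theta=\beta t+\kappa/2$. By (\ref{six}), the matrices
$$L=\begin{pmatrix}\theta&\beta\\1&-\theta\end{pmatrix},\qquad
X=\begin{pmatrix}z+p&2\beta v_+\\2v_-&z-p\end{pmatrix}$$
satisfy (\ref{transfer}) and $X(0)=1$.
Hence $W(-r)=(1,0)^T$ gives $W_2(r)=2v_-(r)$.
From $W_1'=\theta W_1+\beta W_2$ and $W_2'=W_1-\theta W_2$ we get $W_2''=\theta^2W_2$ and $W_2'(-r)=1$. This proves 1.

In the variable $\xi=t+\kappa/(2\beta)$, equation (\ref{weber}) reads $w''=\beta^2\xi^2w$. It has the solutions
\begin{align*}
E_0(\xi)&={}_0F_1\bigl(;\tfrac34;\beta^2\xi^4/16\bigr)=\Gamma(\tfrac34)(\beta/4)^{1/4}|\xi|^{1/2}I_{-1/4}(\beta\xi^2/2),\\
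E_1(\xi)&=\xi\,{}_0F_1\bigl(;\tfrac54;\beta^2\xi^4/16\bigr)={\rm sgn}(\xi)\,\Gamma(\tfrac54)(\beta/4)^{-1/4}|\xi|^{1/2}I_{1/4}(\beta\xi^2/2),
\end{align*}
whose Wronskian is $1$. With $\xi_\pm=\kappa/(2\beta)\pm1$, part 1 gives
\begin{equation}\label{cross}
c(\kappa,\beta)=2\pi\bigl(E_0(\xi_-)E_1(\xi_+)-E_1(\xi_-)E_0(\xi_+)\bigr).
\end{equation}
Since $\beta\xi_\pm^2/2=\eta_\pm$ and $\Gamma(\frac34)\Gamma(\frac54)=\pi/(2\sqrt2)$, we obtain 2.

For 3, put $k_\pm=\mp\delta v_\pm-2\beta\gamma^2g_\pm$ and
$$Y=\begin{pmatrix}v_+&k_+\\v_-&k_-\end{pmatrix},\quad
Y_0=\begin{pmatrix}1&-\delta\\1&\delta\end{pmatrix},\quad
S_1=\begin{pmatrix}2\beta&0\\0&-2\beta\end{pmatrix},\quad
S_2=\begin{pmatrix}0&4\beta\gamma^2\\0&0\end{pmatrix}.$$
A star denotes the adjugate of a $2\times2$ matrix, so that $S_i^*=-S_i$. Equations (\ref{six}) give
$$Y'=r(S_1Y-YS_2)+zY_0,\qquad Y_0Y^*+YY_0^*=Y_0^*Y+Y^*Y_0=2(z'-\kappa p).$$
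It follows, block by block, that (\ref{transfer}) holds for
$$L=\begin{pmatrix}tS_1+\kappa/2&Y_0/2\\Y_0^*/2&tS_2-\kappa/2\end{pmatrix},\qquad
X=\begin{pmatrix}z+p&Y\\Y^*&z-p\end{pmatrix}.$$
This $L$ is the matrix in (\ref{four}), $X(0)=1$, and the $(2,3)$ entry of $X$ is $v_-$.
\QED

\begin{remark}\rm
For $d=2$, the radial system of \cite{knnt} has six unknowns and a pole at $r=0$, and it is started from a truncated series.
The systems (\ref{weber}) and (\ref{four}) have two and four unknowns, no finite singular point, and exact initial values.
As a numerical check, (\ref{cross}) and Kent's series both give $c(4,1)/(2\pi)\approx14.41616$.
\end{remark}

The same construction works in general.

\begin{proposition}\label{spin}
Let $\rho$ be reduced and of orthogonal type, with center $0$.
Let $\Lambda$ be a $D$-linear map from $M_0(\rho)$ to analytic functions on an interval in $s>0$.
Then every value $f$ of $\Lambda$ satisfies $\lin(f)\leq k$, where $k=2^{\lfloor(N-1)/2\rfloor}$.
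\end{proposition}
{\it Proof}\/.
We extend $\Lambda$ to $M(\rho)$.
The nonzero $a_j$ occur in pairs whose multiplicities have the same parity, so $0$ is one of the $a_j$ and has odd multiplicity.
By Lemma \ref{module}.3, we may assume that this multiplicity is $1$ and that the multiplicities at $\pm a_j\neq0$ are opposite.
Then $\rho-1/(2\lambda)$ is even.
Thus $\sigma=4\lambda\rho-2$ is odd, vanishes at infinity, and has the denominator $\Delta/\lambda$, which is an even or odd polynomial of degree $N-1$.

On $U=\C[\lambda]/(\Delta/\lambda)$, let $B(g,h)$ be the coefficient of $\lambda^{-1}$ in the expansion of $\sigma(\lambda)g(\lambda)h(-\lambda)$ at infinity.
The form $B$ is symmetric because $\sigma$ is odd.
It is nondegenerate because $B(g,\cdot)=0$ forces $\sigma g$ to be a polynomial.
Let $J$ be the endomorphism of $U$ induced by multiplication by $\lambda$, and let $u_0$ be the class of $1$.
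Then $J$ is skew for $B$, and comparison of expansions at infinity gives $B(u_0,(\lambda-J)^{-1}u_0)=\sigma(\lambda)$ for scalar $\lambda$.
By (\ref{rules}), the $U$-valued function $u=[(\lambda-J)^{-1}u_0]$ satisfies
$$u'=2rJu+zu_0,\qquad z'=B(u_0,u).$$

The Clifford algebra of $(U,B)$ has a module of dimension $k$.
That is, there is a linear map $\chi$ from $U$ to $k\times k$ matrices with $\chi(u)\chi(v)+\chi(v)\chi(u)=2B(u,v)$.
For an orthonormal basis $(e_i)$, put $S=\frac14\sum\chi(Je_i)\chi(e_i)$.
Then $S\chi(u)-\chi(u)S=\chi(Ju)$.
With
$$L(t)=2tS+\tfrac12\chi(u_0),\qquad X_\pm=z\pm\chi(u),$$
we find that $X_+$ satisfies (\ref{transfer}) and that $X_-'=-L(-r)X_--X_-L(r)$.
Hence $X_\pm=\Phi(\pm r)C_\pm\Phi(\mp r)^{-1}$ with constant matrices $C_\pm$.
The columns of $\Phi(r)$ and $\Phi(-r)$ generate a linear tower of width $k$, and it contains $z=(X_++X_-)/2$.
Since $1$ generates the irreducible module $M(\rho)$, the tower contains $[h]$ for every $h\in M(\rho)$.
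\QED

\section{Lower Bounds}

We use the standard facts of Picard--Vessiot theory in \cite[Chapters 1 and 2]{vs}, and the following lemma.

\begin{lemma}\label{lie}
\begin{enumerate}
\item The least dimension of a nontrivial representation of $\mathfrak{sl}_N$ or $\mathfrak{sp}_N$ is $N$.
For a simple factor of $\mathfrak{so}_N$, it is $2,2,4,4$ when $N=3,4,5,6$, and it is $N$ when $N\geq7$.
\item A proper subalgebra of $\mathfrak{sl}_N$ or $\mathfrak{sp}_N$ has codimension at least $N-1$.
In $\mathfrak{so}_N$, the codimension is at least $3$ when $N=5,6$, and at least $N-2$ when $N\geq7$.
\end{enumerate}
\end{lemma}
{\it Proof}\/.
Both parts are classical; for 1, see the table in the introduction of \cite{nv}. We recall the reason for 2.
The subalgebras of a given dimension in a simple Lie algebra form a projective variety.
If it is not empty, a Borel subgroup fixes one of them, say $\mathfrak h$.
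The normalizer of $\mathfrak h$ is parabolic and contains $\mathfrak h$, and it is proper if $\mathfrak h$ is proper and nonzero.
So it suffices to consider maximal parabolic subalgebras.
They stabilize a $j$-plane, which is isotropic in the symplectic and orthogonal cases. The codimensions are
$$j(N-j),\qquad j(N-j)-\frac{j(j-1)}2,\qquad j(N-j)-\frac{j(j+1)}2$$
for $\mathfrak{sl}_N$, $\mathfrak{sp}_N$, $\mathfrak{so}_N$, and we may take $1\leq j\leq N/2$.
These are concave in $j$, and the values at the endpoints give the bounds.
\QED

\begin{proposition}\label{general}
Let $\rho$ be reduced, and let $\Lambda$ be a nonzero $D$-linear map from $M_0(\rho)$ to analytic functions on an interval in $s>0$.
Then $\lin(f)$ and $\nlin(f)$ for $f=\Lambda(1)$ are given by Table \ref{tab}.
\end{proposition}
{\it Proof}\/.
By Lemma \ref{easy}.1, we may assume $\sum\nu_ja_j=0$.
The vector $\Lambda({\bf h})$ is a nonzero solution of the system (\ref{system}), and $f=\ell^T\Lambda({\bf h})/s$.

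{\it Upper bounds}\/.
We have just seen that $\lin(f)\leq N$.
Proposition \ref{spin} and Lemma \ref{easy}.2 give all the other upper bounds except $N-2$ in the last row.
In that case $G=O_N$.
Let $\Psi$ be a fundamental matrix whose columns are orthonormal for the invariant form.
Then $\Psi\Psi^T$ is fixed by $G$, so it has entries in $\C(s)$.
If $v^Tv=0$, the solution $W=\Psi v$ satisfies $W^T(\Psi\Psi^T)^{-1}W=0$.
The ratios of its components therefore have transcendence degree at most $N-2$.
Such vectors $v$ span $\C^N$, so the proof of Lemma \ref{easy}.2 gives $\nlin(f)\leq N-2$.

{\it Lower bounds}\/.
Outside the hypotheses of Theorem \ref{galois}, either $N=1$, or $N=2$ with a single $a_j$ of odd multiplicity.
Both entries of the table are then $1$.
We may thus assume that $G^\circ$ is $SL_N$, $Sp_N$ or $SO_N$ and is irreducible on the solution space.

Let $E$ be the Picard--Vessiot field of (\ref{system}).
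For a field $K$ of a tower, the group $G_K={\rm Gal}(EK/K)$ is a closed subgroup of $G$, and its dimension is the transcendence degree of $EK/K$.
Suppose that $f\in K_l$.
Since $1$ generates $M(\rho)$, the entries of $\Lambda({\bf h})$ lie in $K_l$.
Thus $G_{K_l}$ fixes a nonzero solution and cannot contain $G^\circ$.
Consequently, the tower has a step $K\subset K'$ with
\begin{equation}\label{drop}
G_K\supset G^\circ,\qquad G_{K'}\not\supset G^\circ.
\end{equation}
By additivity of transcendence degrees,
$$\dim G_K\leq{\rm tr.deg}(EK'/K)=\dim G_{K'}+{\rm tr.deg}(K'/K).$$
Hence the Lie algebra $\mathfrak g$ of $G$ has a proper subalgebra whose codimension is at most ${\rm tr.deg}(K'/K)$.
Lemma \ref{lie}.2 gives the lower bounds for $\nlin$.

Now let the tower be linear of width $k$.
We enlarge it by solving each system (\ref{step}) through a fundamental matrix and then $k$ integrals.
Every step is now algebraic, or is a Picard--Vessiot extension whose group $H$ is commutative or contained in $GL_k$.
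The step (\ref{drop}) of the enlarged tower is not algebraic, by the inequality above.
The group ${\rm Gal}(EK'/K)$ maps onto $G_K$, and it maps onto $H$ with kernel $G_{K'}$.
Therefore $G_{K'}$ is normal in $G_K$, and $G_K/G_{K'}$ is a quotient of $H$.
By (\ref{drop}), some simple factor of $\mathfrak g$ is a quotient of the Lie algebra of $H$.
By Levi's theorem it is also a subalgebra, so it embeds in $\mathfrak{gl}_k$.
Lemma \ref{lie}.1 gives the lower bounds for $\lin$.
\QED

{\it Proof of Theorem \ref{main}}\/.
For 1, by (\ref{rep}) and Lemma \ref{easy}.1 it suffices to study $F=\Lambda(1)$. Put
$$R(\lambda)=\prod_{\nu_j=0}(\lambda-a_j)^{m_j/2}.$$
This is a polynomial, and $R(\partial)F$ has the same $\lin$ and $\nlin$ as $F$.
The function $R(\partial)F$ is the integral (\ref{Lambda}) with $h=1$ and with the factors having $\nu_j=0$ deleted from $\varphi$.
If $N=0$, it vanishes and both numbers are $1$.
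Otherwise it is nonzero by (\ref{hankel}), and the remaining data are reduced.
The deletion does not change $N$, the symmetry, or the parity of $\sum m_j$.
Hence Proposition \ref{general} applies.

For 2, let $x_i=a_1$.
We use the variable $s=b_1$, which is $y_i^2/4$ plus a constant.
By (\ref{rep}), $Z(x,y,1)$ is a constant multiple of the Hankel integral of $e^\lambda\varphi(\lambda)$.
Substitute $\lambda=a_1+1/\zeta$, and put $\zeta_j=1/(a_j-a_1)$ for $j\geq2$. Then
$$\lambda-a_j=-\frac{\zeta-\zeta_j}{\zeta\zeta_j},\qquad
\frac1{\lambda-a_j}=-\zeta_j-\frac{\zeta_j^2}{\zeta-\zeta_j}.$$
Up to a nonzero factor independent of $s$, the function $Z(x,y,1)$ becomes
$$\int_Ce^{s\zeta}\,\zeta^{n/2-2}e^{1/\zeta}\prod_{j\geq2}(\zeta-\zeta_j)^{-m_j/2}\exp\frac{-b_j\zeta_j^2}{\zeta-\zeta_j}\;d\zeta .$$
Here $C$ is a loop from $0$ to $0$, at whose ends $e^{1/\zeta}$ decays exponentially.
This is of the form (\ref{Lambda}), with the data $(a,m,b)$ equal to
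$$(0,\ 4-n,\ 1)\qquad\mbox{and}\qquad(\zeta_j,\ m_j,\ -b_j\zeta_j^2)\quad(j\geq2).$$
We delete the factors with $\nu_j=0$ as before.
In the variable $\lambda$, this moves those $a_j$ to $a_1$.
The result is a nonzero constant times another integral (\ref{Zdef}), so it is nonzero.

The new data have the value of $N$ stated in the theorem.
Only the point $0$ has $b>0$, so a symmetry must have center $0$.
Such a symmetry is the same as a symmetry of the original data about $a_1$.
When it exists, the sum of the new multiplicities has the parity of $n$.
Proposition \ref{general} now gives 2.
\QED

\section{Examples}

On the $2$-sphere, Theorem \ref{main} characterizes the Kent family.

\begin{corollary}\label{sphere}
Let $d=2$ and $f(r)=Z(x,y,r)$.
Then $\lin(f)=1$ if and only if the density is invariant under the rotations about some axis.
We have $\lin(f)=2$ if and only if, after permuting the coordinates and adding a constant to the $x_i$,
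$$x=(\beta,-\beta,0),\qquad y=(0,0,\kappa),\qquad\beta\neq0.$$
In all other cases $f$ has no finite expression of the kind described in Remark \ref{closed}.
\end{corollary}
{\it Proof}\/.
The density has an axis of rotation exactly when $q=1$, or when $q=2$ and $b_j=0$ at the double value.
The data are then of orthogonal type with $N\leq2$.
If $q=2$ and $b_j\neq0$ at the double value, then $N\geq3$, and the data are not symmetric because the two multiplicities differ in parity.
If $q=3$, then $N$ is $3$ plus the number of nonzero $y_i$.
Symmetry means that the $x_i$ are equally spaced and that $|y_i|$ is the same at the two outer values.
With $N\leq4$, this forces the two outer $y_i$ to vanish.
\QED

\begin{example}\rm
Let the $x_i$ be distinct and all $y_i$ nonzero.
Then $\lin=2d+2$ in the radial direction, except for $d=2$ and the family (\ref{family}), up to permutations, signs of the $y_i$ and a shift of $x$.
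For that family, with $\beta\gamma\neq0$, the system (\ref{four}) has the least possible size among linear systems.
Table 1 of \cite{knnt} uses $d=4$, $x$ proportional to $(1,2,3,4,5)$ and $y=(1.5,1.2,0.9,0.6,0.3)$.
These data are not symmetric, so ten unknowns are necessary with linear systems and nine with nonlinear ones.
\end{example}

\begin{example}\rm
For the Bingham distribution ($y=0$) with distinct $x_i$, we have $N=d+1$.
The logarithmic system of \cite{sk} has $d$ independent unknowns, since its $d+1$ components sum to one.
In the radial direction this is optimal unless $d$ is even and the $x_i$ are symmetric about their mean.
In that case exactly one more unknown can be saved.
\end{example}

\begin{example}\rm
The length of a Gaussian vector with independent components $N(\mu_i,\sigma_i^2)$ has a density proportional to $Z(x,y,r)$, where $x_i=-1/(2\sigma_i^2)$ and $y_i=\mu_i/\sigma_i^2$.
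In the plane this is the Beckmann distribution.
If $\sigma_1\neq\sigma_2$ and the mean is nonzero, then $\lin=N\geq3$.
Thus the Bessel formulas for equal variances (Rice) and for zero mean (Hoyt) have no counterpart, in the sense of Remark \ref{closed}, at any other parameter value.
\end{example}

\section{Conclusion and Open Problems}

We have found the least number of unknowns for evaluating the Fisher--Bingham integral by towers of differential equations in $r$ or in $y_i$.
For generic parameters, the size $2d+2$ in \cite{knnt} is optimal among linear systems, and nonlinear systems save exactly one unknown.
For the Kent distribution, a single second order equation suffices.
Two questions remain.
\begin{enumerate}
\item Gradient descent also moves along other paths in the $(x,y)$-space.
We do not know all the algebraic curves along which a further reduction occurs.
\item Our bounds count unknowns in exact methods. They do not bound the running time of approximate methods.
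We have not compared the numerical stability of the formulas in Theorem \ref{kent} with that of the existing methods.
\end{enumerate}

\appendix
\section{Proof of Theorem \ref{galois}}

We use the following result \cite[Proposition 6.4]{bh}; see also \cite[Chapter 1]{katz}.

\begin{lemma}\label{BH}
Let $H\subset SL(V)$ be a connected algebraic group acting irreducibly on a finite-dimensional complex vector space $V$.
Let $T\in GL(V)$ normalize $H$, and suppose that $T-1$ has rank one.
If $\det T=1$, then $H$ is $SL(V)$ or $Sp(V)$.
If $\det T=-1$, then $H$ is $SL(V)$ or $SO(V)$.
\end{lemma}

{\it Proof of Theorem \ref{galois}}\/.
By Lemma \ref{module}.3, we may change $m_1$ by an even integer so that $m=\sum m_j$ is $0$ or $1$.
In (\ref{system}) we have ${\rm tr}\,A=\sum\nu_ja_j=0$ and $\ell^T{\bf e}=\lim_{\lambda\to\infty}\lambda\rho=m/2$.
The Wronskian is therefore a constant times $s^{m/2}$, and $G^\circ\subset SL(V)$, where $V$ is the solution space.
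By Lemma \ref{module}.1, $G$ is irreducible on $V$.

{\it The monodromy}\/.
The only finite singular point of the system is $s=0$.
The residue ${\bf e}\ell^T$ has rank one, and its eigenvalues $0$ and $m/2$ do not differ by a nonzero integer.
Hence the monodromy $T\in G$ is conjugate to $\exp(2\pi i\,{\bf e}\ell^T)$.
If $m=0$, this is $1+2\pi i\,{\bf e}\ell^T$, which is unipotent.
If $m=1$, it is conjugate to ${\rm diag}(-1,1,\ldots,1)$.
In both cases $T-1$ has rank one.

{\it The components of $G$}\/.
The subgroup generated by $G^\circ$ and $T$ is closed and of finite index.
Its fixed field consists of algebraic functions that are single-valued on $\C\setminus\{0\}$, hence rational.
By the Galois correspondence, this subgroup is $G$.

{\it Irreducibility of $G^\circ$}\/.
If $m=0$, the unipotent element $T$ lies in $G^\circ$, so $G=G^\circ$.
Let $m=1$, so that $N\geq3$.
Suppose that a minimal nonzero $G^\circ$-stable subspace $V_1$ is proper.
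Since $G$ is irreducible and $T^2=1$, we have $V=V_1\oplus TV_1$.
The fixed space of $T$ then has dimension $N/2$.
This dimension is also $N-1$, which contradicts $N\geq3$.

{\it The invariant form}\/.
Lemma \ref{BH} now shows that $G=SL_N$ or $Sp_N$ if $m=0$, and that $G^\circ=SL_N$ or $SO_N$ if $m=1$.
This settles $N=2$, because $SL_2=Sp_2$.
Let $N\geq3$.
If $G^\circ=SO_N$, then $T$ multiplies the invariant form by a scalar, by Schur's lemma.
The form does not vanish identically on the hyperplane fixed by $T$, so the scalar is $1$ and $G=O_N$.

Thus $G^\circ\neq SL_N$ if and only if $G$ preserves a nondegenerate bilinear form, that is, if and only if $M(\rho)$ is isomorphic to its dual.
By Lemma \ref{module}.3 and \ref{module}.4, this holds exactly when $\rho(\lambda)-\rho(-\lambda)$ has only simple poles with integer residues. Since
$$\rho(-\lambda)=\sum_j\left(\frac{-m_j}{2(\lambda+a_j)}+\frac{b_j}{(\lambda+a_j)^2}\right),$$
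this is the condition that the data be symmetric about $0$.
\QED

\end{document}
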